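# A Direct Convergence Proof for a Projection Algorithm for Generalized Strongly Nonlinear Quasi-complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main theorem of Zeng and Yang. Under their Lipschitz, strong monotonicity and step-size conditions, a set-valued quasi-complementarity problem in Hilbert space has a solution $(x^*,u^*,v^*)$, and the algorithm of Li and Ding satisfies $g(x_n)\to g(x^*)$, $u_n\to u^*$, $v_n\to v^*$. We write each step of the algorithm as an exact complementarity relation. This relation is used first to show that the steps contract and then, in the limit, to give the solution. No variational inequality or fixed point reformulation is needed.

**Key words** quasi-complementarity problem; closed convex cone; Moreau decomposition; projection algorithm; set-valued mapping

## 1 Introduction

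Complementarity theory goes back to Lemke [1] and to Cottle and Dantzig [2]. Since Karamardian [3] identified complementarity problems with variational inequalities over cones, it has been customary to solve the former through the latter. Problems in which the cone moves with the unknown were studied by Pang [4] and Noor [5]. Set-valued versions were studied by Chang and Huang [6], Li and Ding [7], and Huang and Cho [8].

Zeng and Yang [9, Theorem 3.1] proved existence of a solution, and convergence of the algorithm of [7], under the hypotheses recalled in Theorem 3.1 below. They first show that the iterates converge. A further estimate shows that the limit satisfies a projection equation. A lemma quoted from [7] turns this equation into a quasivariational inequality, and another turns the inequality into the complementarity problem. We know of no other proof of the full theorem. Cho and Huang [10], Wachsmuth [11], and Adly, Cojocaru and Le [12] treat related problems by a change of variables. Their results on unique solvability do not cover the present setting, where solutions need not be unique, and [12] analyses a modified iteration.

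In this paper we remove all three stages that follow the convergence argument in [9]. Every iterate already satisfies the complementarity conditions once the current step is added to both complementary vectors. It therefore suffices to show that the steps are summable, and the same conditions supply the projection inequality needed for this.

The ingredients are classical. The description of the projection onto a cone is due to Moreau [13], and its use in complementarity is well established; see Isac and Németh [14]. Reading an iteration as a sequence of complementarity problems is standard for splitting methods [15, Chapter 5]; see also [4]. The treatment of set-valued iterates is Nadler's [16], and the two expansions of squares in (3.4) are those of [9]. Our contribution is the shorter route through these ideas.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$, and $K\subset H$ is a nonempty closed convex cone, so that $K+K\subset K$. We write $P_Ky$ for the point of $K$ nearest to $y$. For $S\subset H$, put
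$$S^*=\{r\in H:(r,s)\ge0\text{ for all }s\in S\}.$$
The nonempty compact subsets of $H$ form the family $C(H)$, with Hausdorff metric $d_H$.

Fix a nonempty set $D\subset H$ and mappings $g:D\to H$, $m:D\to K$ and $T,A:D\to C(H)$. Put $K(x)=m(x)+K$. The *generalized strongly nonlinear quasi-complementarity problem* [7] asks for $x^*\in D$, $u^*\in T(x^*)$ and $v^*\in A(x^*)$ with
$$g(x^*)\in K(x^*),\qquad u^*+v^*\in K(x^*)^*,\qquad (g(x^*)-m(x^*),\,u^*+v^*)=0.\tag{2.1}$$

**Definition 2.1** Let $f:D\to H$, $F:D\to C(H)$, $L>0$ and $\Psi:[0,\infty)\to(0,\infty)$. With respect to $f$, the mapping $F$ is called

(1) *$H$-Lipschitz continuous with constant $L$* if, for all $x,y\in D$,
$$d_H(F(x),F(y))\le L\|f(x)-f(y)\|;$$

(2) *$\Psi$-strongly monotone* if, for all $x,y\in D$, $u\in F(x)$ and $u'\in F(y)$,
$$(u-u',\,f(x)-f(y))\ge\Psi(\|f(x)-f(y)\|)\,\|f(x)-f(y)\|^2.$$

For single-valued $F$, property (1) is called $L$-Lipschitz continuity. For constant $\Psi\equiv\lambda$, property (2) is called $\lambda$-strong monotonicity.

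We need one lemma, and we include its proof.

**Lemma 2.1** [13] *If $p=P_K(p-r)$, then $p\in K$, $r\in K^*$ and $(p,r)=0$.*

**Proof** Clearly $p\in K$. If $p+tc\in K$ for $0<t\le1$, then $\|r+tc\|^2\ge\|r\|^2$, because $p$ is nearest to $p-r$. Expanding, dividing by $t$ and letting $t\to0$ gives $(r,c)\ge0$. This applies to every $c\in K$, including $c=p$, and also to $c=-p$. ∎

## 3 Iterative algorithm for the quasi-complementarity problem and its convergence

We now recall the algorithm and prove the theorem of [9].

**Algorithm 3.1** [7] Suppose $K\subset g(D)$ and fix $\rho>0$. Start from any $x_0\in D$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$. For $n\ge0$, choose $x_{n+1}\in D$ with
$$g(x_{n+1})=m(x_n)+P_K[g(x_n)-m(x_n)-\rho(u_n+v_n)].$$
Then choose $u_{n+1}\in T(x_{n+1})$ and $v_{n+1}\in A(x_{n+1})$ with
$$\|u_{n+1}-u_n\|\le d_H(T(x_{n+1}),T(x_n)),\qquad \|v_{n+1}-v_n\|\le d_H(A(x_{n+1}),A(x_n)).$$

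The first choice is possible because the prescribed value lies in $K+K\subset K\subset g(D)$. The other two are possible because nonempty compact sets contain nearest points.

**Theorem 3.1** (Zeng and Yang [9]) *In the setting of Section 2, let $K\subset g(D)$ and let $\beta,\gamma,\lambda,\mu>0$. Suppose that*

(i) *with respect to $g-m$, the mapping $T$ is $\Psi$-strongly monotone and $H$-Lipschitz continuous with constant $\beta$;*

(ii) *with respect to $g$, the mapping $A$ is $H$-Lipschitz continuous with constant $\gamma$, and $m$ is $\mu$-Lipschitz continuous and $\lambda$-strongly monotone;*

(iii) *$h=(1-2\lambda+\mu^2)^{-1/2}\ge1$, and the numbers $\rho>0$ and $k\in(0,1)$ satisfy*
$$0\le(1-2\rho\Psi(t)+\rho^2\beta^2)^{1/2}<k-\rho\gamma h-\mu h\qquad\text{for all }t\ge0.\tag{3.1}$$

*Then, for any sequences produced by Algorithm 3.1, there is a solution $(x^*,u^*,v^*)$ of (2.1) such that $g(x_n)\to g(x^*)$, $u_n\to u^*$ and $v_n\to v^*$ in norm.*

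**Proof** Write $\Delta a_n=a_{n+1}-a_n$ for any sequence $\{a_n\}$, and put
$$m_n=m(x_n),\qquad z_n=g(x_n)-m_n,\qquad e_n=g(x_{n+1})-g(x_n),\qquad \theta=k/h<1.$$
The recursion says that $z_n+e_n=P_K[z_n-\rho(u_n+v_n)]$. By Lemma 2.1,
$$p_n:=z_n+e_n\in K,\qquad r_n:=\rho(u_n+v_n)+e_n\in K^*,\qquad (p_n,r_n)=0.\tag{3.2}$$

*The steps contract.* The Lipschitz conditions and the choice of $u_{n+1},v_{n+1}$ give
$$\|\Delta m_n\|\le\mu\|e_n\|,\qquad\|\Delta u_n\|\le\beta\|\Delta z_n\|,\qquad\|\Delta v_n\|\le\gamma\|e_n\|.\tag{3.3}$$
Expanding squares and using the strong monotonicity of $m$ and of $T$, we get
$$\begin{aligned}\|\Delta z_n\|^2=\|e_n-\Delta m_n\|^2&\le(1-2\lambda+\mu^2)\|e_n\|^2=h^{-2}\|e_n\|^2,\\ \|\Delta z_n-\rho\Delta u_n\|^2&\le\bigl(1-2\rho\Psi(\|\Delta z_n\|)+\rho^2\beta^2\bigr)\|\Delta z_n\|^2.\end{aligned}\tag{3.4}$$
Hence $\|\Delta z_n-\rho\Delta u_n\|\le(\theta-\rho\gamma-\mu)\|e_n\|$ by (3.1). By (3.2), we have $(\Delta p_n,\Delta r_n)=-(p_{n+1},r_n)-(p_n,r_{n+1})\le0$, so
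$$\|\Delta p_n\|\le\|\Delta p_n-\Delta r_n\|=\|\Delta z_n-\rho\Delta u_n-\rho\Delta v_n\|\le(\theta-\mu)\|e_n\|.$$
Since $g(x_{n+1})=m_n+p_n$, it follows that
$$\|e_{n+1}\|=\|\Delta m_n+\Delta p_n\|\le\theta\|e_n\|.\tag{3.5}$$

*Passage to the limit.* By (3.3)–(3.5), the increments of $g(x_n)$, $u_n$ and $v_n$ are $O(\theta^n)$. These sequences therefore converge, say to $w$, $u^*$ and $v^*$. As $g(x_n)\in K$ for $n\ge1$, we have $w\in K\subset g(D)$, so $w=g(x^*)$ for some $x^*\in D$.

The Lipschitz condition on $m$ gives $z_n\to z^*:=g(x^*)-m(x^*)$. Those on $T$ and $A$ give
$$\operatorname{dist}(u_n,T(x^*))\le\beta\|z_n-z^*\|\to0,\qquad \operatorname{dist}(v_n,A(x^*))\le\gamma\|g(x_n)-w\|\to0.$$
Both sets are closed, so $u^*\in T(x^*)$ and $v^*\in A(x^*)$. Since $e_n\to0$ and $K,K^*$ are closed, (3.2) becomes in the limit
$$z^*\in K,\qquad u^*+v^*\in K^*,\qquad(z^*,u^*+v^*)=0.$$
This gives (2.1), because $K(x^*)\subset K$ implies $K^*\subset K(x^*)^*$. ∎

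**Remark 3.1** The statement in [9] also assumes $\Psi(t)>h\gamma(1-h\mu)$ and $\rho h\gamma<k-\mu h$. Neither has to be imposed separately. Summing (3.5) gives the error bound
$$\|g(x_n)-g(x^*)\|\le\frac{\theta^n}{1-\theta}\,\|g(x_1)-g(x_0)\|,\qquad\theta=\frac kh,$$
so the rate implicit in [9] is retained.

**Remark 3.2** The proof in [9] invokes three lemmas that are quoted there without proof: nonexpansiveness of the projection, the equivalence with a quasivariational inequality, and the equivalence with a projection equation (Lemmas 2.2, 2.4 and 2.5 there). Relation (3.2) replaces all three. Comparing it at consecutive indices replaces the first. Letting $n\to\infty$ in it replaces the other two, together with the estimate leading to equation (3.6) of [9].

**Remark 3.3** The solution in Theorem 3.1 need not be unique. Take
$$H=D=K=\mathbb R,\quad g(x)=x,\quad m(x)=x/4,\quad T(x)=\{3x/4\},\quad A(x)=\{0,1\}.$$
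All the hypotheses, including the two in Remark 3.1, hold with $\lambda=\mu=\gamma=1/4$, $\beta=\rho=1$, $\Psi\equiv1$, $h=4/3$ and $k=3/4$. Both $(0,0,0)$ and $(-4/3,-1,1)$ solve (2.1).

This example also explains why we do not treat Theorem 3.2 of [9], whose proof is omitted there. That statement asserts that a two-step variant of the algorithm converges to any prescribed solution. The example satisfies its hypotheses, and one sequence cannot converge to both solutions, so the statement does not hold as written.
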